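\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{On the lengths of $t$-based confidence intervals:\\ a proof by Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n=mk$ independent normal observations with unknown mean and variance, one can form a $t$-based confidence interval for the mean using either the individual observations or the averages of $m$ groups. Zhang and Fang proved, by analysing the ratio of two rescaled $t$ densities, that the expected length decreases with $m$ at every confidence level. We obtain their theorem, with strict inequality, from one application of Jensen's inequality. Grouping multiplies the length by an independent random factor, and coverage is a concave function of that factor. To keep the same coverage, the factor must therefore have mean greater than one.
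\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be $iid$ $N(\theta,\sigma^2)$ with both parameters unknown, and fix a confidence level $1-\alpha\in(0,1)$. Write $\overline X$ and $S_n^2$ for the sample mean and variance, and $t_{d,q}$ for the $q$-quantile of the $t$ distribution with $d$ degrees of freedom. Student's interval for $\theta$ is
\begin{equation}\label{n-case}
\overline X\pm t_{n-1,1-\frac\alpha2}\frac{S_n}{\sqrt n}.
\end{equation}
If $n=mk$ with $m\ge2$, the same recipe can be applied to the averages $\overline X_1,\dots,\overline X_m$ of $m$ disjoint groups of size $k$. This gives
\begin{equation}\label{m-case}
\overline X\pm t_{m-1,1-\frac\alpha2}\frac{S_m}{\sqrt m},
\qquad S_m^2=\frac1{m-1}\sum_{i=1}^m(\overline X_i-\overline X)^2 .
\end{equation}
Both intervals have coverage exactly $1-\alpha$. Which is shorter on average? The question is not settled by inspection, since a smaller $m$ raises the quantile but lowers the mean of $S_m/\sqrt m$.

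In \cite{ZF}, Zhang and Fang proved that the first effect wins for every $\alpha$. They argue by contradiction. They rescale one of two $t$ densities, find the sign of the logarithmic derivative of the ratio, deduce that the densities cross once on $(0,\infty)$, and integrate on either side of the crossing. Their argument also takes as known that the quantiles $t_{d,1-\alpha/2}$ decrease with $d$. The decrease of the expected length had been described in the simulation literature by Schmeiser \cite{Sch}, and it also appears in the work of Su and Zhu \cite{SZ} on stochastic gradient methods. In \cite{KM}, Kagan and Malinovsky used a crossing argument and gamma function inequalities to prove the weaker statement that the expected length of \eqref{n-case} decreases with $n$.

A second route to the comparison passes through the theory of optimal tests. In \cite{Pratt}, Pratt expressed expected length as an integral of the probabilities of covering false values. Combined with the theorem that the $t$ test is uniformly most powerful unbiased \cite[Chapter 5]{LR}, this shows that \eqref{n-case} has the least expected length among unbiased intervals. He and Lam \cite{HL} developed this approach for batching methods. Here the work lies in the optimality theorem, which rests on completeness, conditioning and the generalized Neyman--Pearson lemma.

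Our proof needs neither a comparison of densities nor an optimality theorem. It uses Jensen's inequality and the independence of the length and direction of a standard normal vector, and both ideas are old. Jensen's inequality is a familiar way to show that a random width is worse than a fixed width when $\sigma$ is known; see \cite[Appendix A.3]{Choi} for a recent instance and \cite{GI} for a related bound in simulation. The independence is a case of the classical beta--gamma property \cite{Luk}, and multiplication by an independent factor is a standard device in the theory of the convex order \cite{SS}. Our contribution is to combine them, with the $t$ distribution function in the role usually played by the normal one, so that two random widths are compared directly. We are not aware of an earlier proof of the theorem along these lines.

Section \ref{sec:main} states the theorem and one lemma, and Section \ref{sec:proofs} proves them. Section \ref{sec:ext} records two by-products, Section \ref{sec:num} works out an example, and Section \ref{sec:disc} closes with some comments.

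\section{Main Theorem}\label{sec:main}

Denote the lengths of \eqref{n-case} and \eqref{m-case} by
\[
I_n=2t_{n-1,1-\frac\alpha2}\frac{S_n}{\sqrt n},\qquad
I_m=2t_{m-1,1-\frac\alpha2}\frac{S_m}{\sqrt m}.
\]
The following is Theorem 1 of \cite{ZF}, in its strict form.

\begin{theorem}\label{thm:main}
For every $0<\alpha<1$,
\begin{equation}\label{eq:formula}
\E I_m=\frac{2\sqrt2\,\sigma}{\sqrt n}\,g(m),\qquad\text{where}\quad
g(m)=\frac{t_{m-1,1-\frac\alpha2}\,\Gamma(\frac m2)}{\sqrt{m-1}\,\Gamma(\frac{m-1}2)},
\end{equation}
and $g$ is strictly decreasing on the integers $m\ge2$. In particular $\E I_n\le\E I_m$, with equality only when $m=n$.
\end{theorem}

It is convenient to remove the parameters. Let $Z,Z_1,Z_2,\dots$ be $iid$ $N(0,1)$, with distribution function $\Phi$, and put
\[
R_d=\sqrt{Z_1^2+\dots+Z_d^2},\qquad c_d=\frac{t_{d,1-\frac\alpha2}}{\sqrt d}>0 .
\]
By definition, $\sqrt d\,Z/R_d$ has the $t$ distribution with $d$ degrees of freedom. Hence
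\begin{equation}\label{eq:level}
\PP(Z\le c_dR_d)=1-\frac\alpha2\qquad\text{for every } d\ge 1.
\end{equation}
In this notation the monotonicity reads as follows.

\begin{lemma}\label{lm:main}
If $1\le d<D$ are integers, then $c_D\,\E R_D<c_d\,\E R_d$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

We begin with the routine computation that identifies the theorem with the lemma.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The group averages are $iid$ $N(\theta,m\sigma^2/n)$, so $(m-1)S_m^2$ is distributed as $(m\sigma^2/n)R_{m-1}^2$. Thus $I_m$ is distributed as $(2\sigma/\sqrt n)\,c_{m-1}R_{m-1}$. The mean of the $\chi$ distribution is $\E R_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$, so $c_{m-1}\E R_{m-1}=\sqrt2\,g(m)$. This gives \eqref{eq:formula}, and Lemma \ref{lm:main} says that $g$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:main}]
The ratio $B=R_d/R_D\in[0,1]$ is a nonconstant continuous function of the direction of $(Z_1,\dots,Z_D)$. By rotational symmetry, this direction is uniform on the sphere and independent of the length $R_D$. So $B$ is nondegenerate and independent of $(Z,R_D)$.

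The function $F(x)=\PP(Z\le xR_D)=\E\,\Phi(xR_D)$ is increasing and strictly concave on $[0,\infty)$, because $\Phi$ is and $R_D>0$ almost surely. Using \eqref{eq:level}, then conditioning on $B$, and then Jensen's inequality, we get
\begin{equation}\label{eq:jensen}
F(c_D)=\PP(Z\le c_dR_d)=\PP(Z\le c_dBR_D)=\E F(c_dB)<F(c_d\,\E B).
\end{equation}
Hence $c_D<c_d\,\E B$, and so $c_D\,\E R_D<c_d\,\E B\;\E R_D=c_d\,\E R_d$.
\end{proof}

\section{Extensions}\label{sec:ext}

The proof of Theorem \ref{thm:main} is now complete. The same argument covers two further situations.

\subsubsection*{Situation 1: higher moments}

Let $p\ge1$. From \eqref{eq:jensen} we have $c_D^p<c_d^p(\E B)^p\le c_d^p\,\E B^p$. Multiplying by $\E R_D^p$ and using independence gives
\[
\E (c_DR_D)^p<\E(c_dR_d)^p .
\]
Therefore $\E I_n^p<\E I_m^p$ whenever $m<n$. The case $p=2$ gives Proposition 1 of \cite{ZF}. Since $\E R_d^2=d$, this case also says that $t_{D,1-\alpha/2}<t_{d,1-\alpha/2}$. The monotonicity of the quantiles, which is an input to the proof in \cite{ZF}, is thus a consequence of \eqref{eq:jensen}.

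\subsubsection*{Situation 2: real degrees of freedom}

For real $0<d<D$, take independent $Z\sim N(0,1)$, $U\sim\chi^2_d$ and $V\sim\chi^2_{D-d}$, and set $R_d=\sqrt U$ and $R_D=\sqrt{U+V}$. The substitution $u=sw$, $v=s(1-w)$ has Jacobian $s$. It shows that $(R_D^2,B^2)$ has density proportional to
\[
s^{\frac D2-1}e^{-\frac s2}\cdot w^{\frac d2-1}(1-w)^{\frac{D-d}2-1},\qquad s>0,\quad 0<w<1 .
\]
So $B$ is again nondegenerate and independent of $(Z,R_D)$, and \eqref{eq:jensen} holds unchanged. It follows that $g$ is strictly decreasing on the whole real interval $(1,\infty)$.

\section{Numerical Illustration}\label{sec:num}

For two groups against three, that is, $d=1$ and $D=2$, everything is explicit and no simulation is needed. Here $B$ is the absolute cosine of a uniform angle, so $\E B=2/\pi$. With $\gamma=1-\alpha$ we have $c_1=\tan(\pi\gamma/2)$ and $c_2=\gamma/\sqrt{1-\gamma^2}$. The inequality $c_2<c_1\E B$ becomes
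\[
\frac{\gamma}{\sqrt{1-\gamma^2}}<\frac2\pi\tan\frac{\pi\gamma}2,\qquad 0<\gamma<1 .
\]
At $\gamma=0.95$ the two sides are about $3.04$ and $8.09$, so $\E I_2/\E I_3\approx2.66$. As $\gamma\to0$ the ratio tends to $1$. Thus $\E B$ cannot be replaced here by a smaller constant valid at all levels.

\section{Discussion}\label{sec:disc}

The proof explains why grouping lengthens the interval. Interval \eqref{m-case} is interval \eqref{n-case} stretched about its centre by the factor $I_m/I_n$. This factor depends only on the direction of the residual vector, so it is independent of $(\overline X,S_n)$ and acts as pure noise. Coverage is a strictly concave function of the stretch, so a nondegenerate factor of mean at most one would lose coverage. Since no coverage is lost, the mean exceeds one.

The formula for the $t$ density is never used. The gamma function enters only in writing down \eqref{eq:formula} and plays no part in the inequality.

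\end{document}
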